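\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tS}{{\tilde S}}
\newcommand{\tx}{{\tilde x}}
\newcommand{\tg}{{\tilde g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Subspace Thresholding Pursuit: Stronger Restricted Isometry Guarantees for Every Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We improve the guarantee of subspace thresholding pursuit (STP), a reconstruction algorithm of Song, Xia and Liu, for every value of its weight parameter $\mu$. Firstly, for $\mu=1$, we relax the sufficient condition for stable reconstruction from $\delta_{3s}<0.5340$ to $\delta_{3s}<\sqrt{2/5}\approx0.6325$. This exceeds the constant $0.618$ known for iterative hard thresholding, and we show that no constant above $0.7$ is possible for STP with this weight. Secondly, we prove that the convergence factor is quadratic in $\delta_{3s}$ for every $\mu>0$, whereas the earlier bound is linear unless $\mu=1$. For $\mu\ge1$ we determine the exact leading coefficient of the worst one-step factor. Finally, we show that the largest admissible $\delta_{3s}$ has order exactly $\mu^{-1/2}$ as $\mu\to\infty$. The earlier guarantee has order $\mu^{-1}$.
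\end{abstract}

\section{Introduction}

Compressed sensing (CS) \cite{donoho,candes} asks how a signal $x\in\R^N$ with at most $s$ nonzero entries can be reconstructed from $y=\Phi x$, where $\Phi\in\R^{m\times N}$ has far fewer rows than columns. Minimizing the number of nonzero entries over all solutions is intractable in general. The two standard substitutes are $\ell_1$ minimization and iterative greedy algorithms.

Some greedy algorithms, such as subspace pursuit (SP) \cite{dai} and compressive sampling matching pursuit (CoSaMP) \cite{needell}, enlarge the support estimate, solve a least squares problem and prune the result. Others, such as iterative hard thresholding (IHT) \cite{blumensath} and hard thresholding pursuit (HTP) \cite{foucart}, threshold a gradient step. Song, Xia and Liu \cite{stp} put both mechanisms into one iteration and called the result \emph{subspace thresholding pursuit} (STP). The length $\mu$ of its gradient step is a free weight parameter. Guarantees for all these algorithms are usually expressed through the following property.

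\begin{definition}[\cite{candes}]
The \emph{restricted isometry constant} (RIC) $\delta_s$ of $\Phi$ is the least $\delta\ge0$ such that
\[
(1-\delta)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta)\|z\|_2^2
\]
for all $s$-sparse $z$. The matrix has the \emph{restricted isometry property} (RIP) of order $s$ if $\delta_s<1$.
\end{definition}

Table \ref{t1} lists the best published conditions that we know for these five algorithms. The recent scaled-gradient variants of IHT and HTP \cite{meng} have conditions no weaker than that of IHT. For $\ell_1$ minimization, $\delta_{3s}<\sqrt{2/3}$ suffices \cite{cai}.

\begin{table}[h]
\caption{Sufficient conditions for the reconstruction of all $s$-sparse signals}\label{t1}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
SP \cite{song}&CoSaMP \cite{zhao}&HTP \cite{foucart}&IHT \cite{zhao}&STP, $\mu=1$ \cite{stp}&STP, $\mu=1$ (this paper)\\
\hline
$\delta_{3s}<0.4859$&$\delta_{4s}<0.5102$&$\delta_{3s}<0.5773$&$\delta_{3s}<0.6180$&$\delta_{3s}<0.5340$&$\delta_{3s}<0.6324$\\
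\hline
\end{tabular}
\end{table}

The entry for STP comes from \cite[Theorem 1]{stp}. That theorem gives geometric convergence, up to the noise level, whenever
\begin{equation}\label{eq:old}
\rho_0=\frac{2\delta(|\mu-1|+\mu\delta)\sqrt{1+2\delta^2}}{1-\delta^2}<1,\qquad\delta=\delta_{3s}.
\end{equation}
This condition deteriorates quickly as $\mu$ leaves $1$, although the experiments in \cite{stp} favor $\mu=2.5$ or $3$ at small undersampling ratios. The authors of \cite{stp} left this discrepancy as a problem for future work.

Our main contribution is a guarantee that improves (\ref{eq:old}) for every $\mu>0$. It rests on two observations. First, the indices missed by the identification step and those lost by pruning can be charged to \emph{disjoint} sets of wrong indices, which strengthens a joint analysis of the two steps. Second, on the pruned support the gradient depends only on the discarded entries, so a weight $\mu\ne1$ does much less harm than (\ref{eq:old}) suggests. We also construct examples that limit any further improvement.

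Notations: We write $\|\cdot\|$ for the Euclidean and spectral norms and $\Phi^*$ for the transpose. For an index set $T$, its complement is $\overline T$, its indicator vector is $\one_T$, and $z_T$ agrees with $z$ on $T$ and vanishes elsewhere. We denote by $\mathcal L_s(z)$ a set of indices of $s$ entries of $z$ of largest magnitude, with ties broken arbitrarily. We put $\varphi=(1+\sqrt5)/2$.

We work in the general CS model
\begin{equation}\label{eq:model}
y=\Phi x+e=\Phi x_S+e',\qquad S=\mathcal L_s(x),\qquad e'=\Phi x_{\overline S}+e,
\end{equation}
where $e$ is arbitrary noise. The \emph{noiseless case} means that $x=x_S$ and $e=0$.

Section \ref{sec:alg} recalls the algorithm and states the guarantee. Section \ref{sec:comp} compares it with (\ref{eq:old}), Section \ref{sec:ext} examines its sharpness, and Section \ref{sec:con} concludes. The proofs of the theorems are in the appendix.

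\section{Algorithm Description and Theoretical Analyses}\label{sec:alg}

\subsection{Algorithm Description}

We analyze the algorithm of \cite{stp} without modification.

\medskip
\noindent\textbf{Algorithm 1 (STP).} Input: $y,\Phi,s,\mu$. Start from $S^0=\emptyset$ and $x^0=0$. For $n=1,2,\dots$, compute:
\begin{enumerate}
\item $\Delta S=\mathcal L_s(\Phi^*(y-\Phi x^{n-1}))$;
\item $\tS^n=S^{n-1}\cup\Delta S$;
\item $\tx^n=\arg\min\{\|y-\Phi z\|:\supp(z)\subseteq\tS^n\}$;
\item $U^n=\mathcal L_s(\tx^n)$, chosen inside $\tS^n$;
\item $u^n=(\tx^n)_{U^n}$;
\item $S^n=\mathcal L_s(u^n+\mu\Phi^*(y-\Phi u^n))$;
\item $x^n=\arg\min\{\|y-\Phi z\|:\supp(z)\subseteq S^n\}$.
\end{enumerate}
\medskip

As Dai and Milenkovic \cite{dai} did for SP, we measure progress by the part of the signal outside the support estimate,
\[
a_n=\|x_{S\setminus S^n}\|.
\]

\subsection{The Theoretical Guarantee}

\begin{theorem}\label{thm:main}
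In the model (\ref{eq:model}), let $\mu>0$ and $\delta_{3s}\le\delta\le\sqrt{2/5}$. Put
\[
\nu=\max\{\mu,1/\mu\},\qquad\omega=\min\Bigg\{\frac54,\ \sqrt{\frac{1+\varphi\delta^2}{1-\delta^2}}\Bigg\},
\]
and
\begin{equation}\label{eq:rho}
\rho=\delta^2\left(\omega\sqrt{2+2\nu^2}+\frac{2(\nu-1)\delta}{\sqrt{1-\delta^2}}\right),\qquad\gamma=16\nu.
\end{equation}
If $\mu\le1$, one may alternatively take
\begin{equation}\label{eq:rho2}
\rho=2\delta\omega(1-\mu+\mu\delta),\qquad\gamma=17.
\end{equation}
Then STP satisfies
\begin{equation}\label{eq:rec}
a_n\le\rho\,a_{n-1}+\gamma\sqrt{1+\delta}\,\|e'\|\qquad(n\ge1).
\end{equation}
If $\rho<1$, then
\begin{equation}\label{eq:main}
\|x_S-x^n\|\le\frac{\rho^n}{\sqrt{1-\delta^2}}\|x_S\|+\left(\frac{2\gamma}{1-\rho}+4\right)\|e'\|.
\end{equation}
In particular, for $\mu=1$ we have $\rho\le\frac52\delta^2$, so the condition $\delta_{3s}<\sqrt{2/5}$ is sufficient.
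\end{theorem}

The proof is in Appendix \ref{app:main}.

\subsection{The number of iterations}

In the noiseless case, (\ref{eq:rec}) implies finite termination. Bounds of the following two types are familiar from \cite{dai,foucart,bouchot}. Here they hold in the enlarged range of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:iter}
Suppose that $0<\rho<1$ in Theorem \ref{thm:main}. Let $x\ne0$ be $s$-sparse, with smallest nonzero magnitude $\xi$. Then STP reconstructs $x$ from $\Phi x$ within
\[
\min\left\{\left\lfloor\frac{\ln(\|x\|/\xi)}{\ln(1/\rho)}\right\rfloor+1,\ \ s\left\lceil\frac{\ln2}{2\ln(1/\rho)}\right\rceil\right\}
\]
iterations.
\end{theorem}

The proof is in Appendix \ref{app:iter}.

\section{Comparisons and Discussions}\label{sec:comp}

Theorem \ref{thm:main} covers every pair $(\delta,\mu)$ that satisfies (\ref{eq:old}), and gives a better factor. Use (\ref{eq:rho2}) for $\mu\le1$. For $\mu\ge1$ use (\ref{eq:rho}), with $\sqrt{2+2\mu^2}\le2\mu$ and $\delta^2/\sqrt{1-\delta^2}\le1\le\omega$. In both cases
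\[
\rho\le2\delta\omega(|\mu-1|+\mu\delta)\le\sqrt{1-\delta^2}\,\rho_0.
\]
Thus the first term of (\ref{eq:main}) is at most $\rho_0^n\|x_S\|$ for $n\ge1$. We have not optimized the noise coefficient and claim no improvement for it.

The gain is larger away from $\mu=1$. For fixed $\mu\ne1$ and $\delta\to0$, $\rho_0$ has order $\delta$, while (\ref{eq:rho}) has order $\delta^2$. For large $\mu$, (\ref{eq:old}) requires $\delta\lesssim1/(2\mu)$, while (\ref{eq:rho}) admits $\delta$ of order $\mu^{-1/2}$. Table \ref{t2} gives numerical values. At $\mu=3$, the admissible RIC more than doubles.

\begin{table}[h]
\caption{Admissible values of $\delta_{3s}$ (rounded down) and upper limits (rounded up)}\label{t2}
\centering
\begin{tabular}{|l|c|c|c|c|c|c|c|c|}
\hline
$\mu$&0.5&1&1.5&2&2.5&3&3.5&10\\
\hline
Sufficient by \cite{stp}&0.456&0.534&0.366&0.276&0.221&0.183&0.156&0.052\\
\hline
Sufficient by Theorem \ref{thm:main}&0.524&0.632&0.513&0.449&0.407&0.378&0.354&0.227\\
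\hline
Upper limit by Theorem \ref{thm:limit}&0.667&0.700&0.729&0.751&0.767&0.682&0.625&0.371\\
\hline
\end{tabular}
\end{table}

\section{Some Extended Study}\label{sec:ext}

\subsection{The exact one-step factor for small RIC}

Let $\rho^*(\delta,\mu)$ be the least number such that $a_n\le\rho^*(\delta,\mu)a_{n-1}$ for all $n\ge1$, all $s$, and all noiseless runs with $\delta_{3s}\le\delta$.

\begin{theorem}\label{thm:rate}
There is an absolute constant $c_0$ such that, for all $\mu>0$ and $0<\delta\le1/2$,
\begin{equation}\label{eq:rate}
\rho^*(\delta,\mu)\le\left(\frac{1+\sqrt2}{2}+c_0\delta\right)\sqrt{1+\nu^2}\,\delta^2.
\end{equation}
For every fixed $\mu\ge1$,
\[
\lim_{\delta\to0}\frac{\rho^*(\delta,\mu)}{\delta^2}=\frac{1+\sqrt2}{2}\sqrt{1+\mu^2}.
\]
\end{theorem}

The proof is in Appendix \ref{app:rate}.

\subsection{Limits of RIC guarantees}

Let $\delta^*(\mu)$ be the supremum of all $\delta$ with the following property: for every $s$ and every $\Phi$ with $\delta_{3s}<\delta$, STP reconstructs every $s$-sparse $x$ from $\Phi x$ in finitely many iterations.

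\begin{theorem}\label{thm:limit}
Let $0<\delta<1$. Then $\delta^*(\mu)\le\delta$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\delta^2>2(1-\delta)^2\big(1+\max\{1,\mu(1+\delta)\}\big)$;
\item[(ii)] $\delta^2\le1/2$ and $\mu\delta^2>\sqrt{2(1-\delta^2)+\delta^2/(1-\delta^2)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:limit}. The failing runs start from $x^0=0$ and do not depend on the rule for breaking ties.

\begin{corollary}
We have $\sqrt{2/5}\le\delta^*(1)\le0.7$, and $\delta^*(\mu)<\delta^*(1)$ for all $\mu\ge3.5$. Moreover,
\[
0.91<\sqrt{2\sqrt2-2}\le\liminf_{\mu\to\infty}\sqrt\mu\,\delta^*(\mu)\le\limsup_{\mu\to\infty}\sqrt\mu\,\delta^*(\mu)\le2^{1/4}<1.19.
\]
\end{corollary}
\begin{IEEEproof}
For the first two claims, combine Theorems \ref{thm:main} and \ref{thm:iter} with (i) at $\delta=0.7$ and (ii) at $\delta=0.625$. The lower limit follows from (\ref{eq:rate}), since $\rho^*<1$ forces finite termination. The upper limit follows from (ii), where the square root is at most $\sqrt2$.
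\end{IEEEproof}

This partly answers the question left in \cite{stp}. Much of the deterioration of (\ref{eq:old}) is caused by the analysis. For $\mu\ge3.5$, however, no analysis can give a condition on $\delta_{3s}$ as weak as the one for $\mu=1$.

\section{Conclusion}\label{sec:con}

We have enlarged the RIC range of STP for every weight, reaching $\delta_{3s}<\sqrt{2/5}$ at $\mu=1$. We have also found the exact order of the threshold for large weights, and the exact leading term of the one-step factor for $\mu\ge1$. The value of $\delta^*(1)$ within $[\sqrt{2/5},0.7]$ remains open. So does the question of whether a moderate weight $\mu>1$ has a larger threshold than $\mu=1$.

\appendix

In Appendices \ref{app:lem}--\ref{app:rate} we write $x$ for $x_S$, assume $\delta_{3s}\le\delta\le\sqrt{2/5}$, and put
\[
d=\delta^2,\qquad E=I-\Phi^*\Phi,\qquad\eps=\sqrt{1+\delta}\,\|e'\|.
\]
Fix an iteration $n$ and drop the superscript from $\tS^n,\tx^n,U^n,u^n$. We use the sets
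\[
A=S^{n-1},\qquad M=S\setminus\tS,\qquad P=(S\cap\tS)\setminus U,\qquad L=S\setminus S^n,\qquad K=S^n\setminus S,
\]
the errors
\[
h=x-x^{n-1},\qquad t=x-\tx,\qquad w=x-u,
\]
and the corresponding residual correlations
\[
g=\Phi^*(y-\Phi x^{n-1}),\qquad\tg=\Phi^*(y-\Phi\tx),\qquad r=\Phi^*(y-\Phi u).
\]
The normal equations give $g_A=0$ and $\tg_\tS=0$. Finally, let $a=a_{n-1}$ and $b=\|x_M\|$.

\subsection{Some technical lemmas}\label{app:lem}

The first lemma collects standard facts.

\begin{lemma}[\cite{foucart,song}; see {\cite[Lemmas 1, 2 and 4]{stp}}]\label{lem:rip}
If $|T\cup\supp(z)|\le3s$, then $\|(Ez)_T\|\le\delta\|z\|$ and $\|(\Phi^*e')_T\|\le\eps$. If $z$ is the least squares solution on a set $T$ with $|T|\le2s$, then
\[
\|(x-z)_T\|\le\delta\|x-z\|+\eps,\qquad\|x-z\|\le\frac{\|x_{\overline T}\|}{\sqrt{1-d}}+\frac{\eps}{1-\delta}.
\]
\end{lemma}

Each comparison in the next lemma is standard. What we need in addition is that $D$ and $J$ are disjoint.

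\begin{lemma}[Disjoint comparison sets]\label{lem:sets}
There are disjoint sets $D\subseteq\tS\setminus(S\cup A)$ and $J\subseteq U\setminus S$ such that
\[
\|g_M\|\le\|g_D\|,\qquad\|\tx_P\|\le\|\tx_J\|.
\]
\end{lemma}
\begin{IEEEproof}
If $g_M=0$, take $D=\emptyset$. Otherwise $g$ has no zero entry on $\Delta S$, so $\Delta S\cap A=\emptyset$. Since $|\Delta S\setminus S|=|S\setminus\Delta S|\ge|M|$, we can choose $D\subseteq\Delta S\setminus S$ with $|D|=|M|$. Step 1 gives the first inequality.

Next, $|U\setminus S|=|S\setminus U|=|M|+|P|$ and $|D|\le|M|$. Hence there is $J\subseteq U\setminus(S\cup D)$ with $|J|=|P|$. Step 4 gives the second inequality.
\end{IEEEproof}

\begin{lemma}[Steps 1--3]\label{lem:basic}
We have
\begin{align*}
\|h\|&\le1.3a+3\eps,&b&\le\sqrt2\,\delta a+2\eps,\\
\|t\|&\le\frac{\sqrt2\,\delta}{\sqrt{1-d}}\,a+6\eps,&\|t_\tS\|&\le\frac{\sqrt2\,d}{\sqrt{1-d}}\,a+5\eps.
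\end{align*}
\end{lemma}
\begin{IEEEproof}
The vector $h-g=Eh-\Phi^*e'$ equals $h$ on $A$, $x-g$ on $M$, and $-g$ on $D$. By Lemma \ref{lem:sets}, $\|(x-g)_M\|^2+\|g_D\|^2\ge b^2/2$. Lemma \ref{lem:rip} on $S\cup\tS$ therefore gives
\[
\|h_A\|^2+b^2/2\le(\delta\|h\|+\eps)^2.
\]
Substitute $\|h\|^2=a^2+\|h_A\|^2$ and $\|h\|\le a+\|h_A\|$, and maximize over $\|h_A\|$. This yields
\[
b^2/2\le da^2+2\delta a\eps+\frac{\eps^2}{1-d}\le\left(\delta a+\frac{\eps}{\sqrt{1-d}}\right)^2.
\]
All four bounds now follow from Lemma \ref{lem:rip}, because $1/\sqrt{1-d}<1.3$ and $1/(1-\delta)<3$.
\end{IEEEproof}

The next lemma is the main estimate. We prove it by adding valid quadratic inequalities with suitable multipliers. This device is familiar from the performance analysis of first-order methods \cite{drori,lessard}.

\begin{lemma}[Steps 1--5 jointly]\label{lem:key}
We have $\|w\|\le\sqrt2\,\delta\omega a+11\eps$.
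\end{lemma}
\begin{IEEEproof}
For $\lambda>1$ and $i\in\tS$,
\begin{equation}\label{eq:prune}
w_i^2+\lambda(\one_J-\one_P)_i\,\tx_i^2\le\max\left\{1+\lambda,\frac{\lambda}{\lambda-1}\right\}t_i^2.
\end{equation}
Indeed, on $P$ the left side is $(\tx_i+t_i)^2-\lambda\tx_i^2\le\frac{\lambda}{\lambda-1}t_i^2$. On $\tS\setminus P$ we have $w_i\in\{t_i,0\}$, and on $J$ we have $\tx_i=-t_i$.

Summing (\ref{eq:prune}) with $\lambda=\varphi$ gives $\|w\|^2\le b^2+\varphi^2\|t_\tS\|^2$. This is the golden ratio bound for hard thresholding from \cite{shen,zhao}. By Lemma \ref{lem:basic} and the triangle inequality in $\R^2$,
\[
\|w\|\le\sqrt2\,\delta\sqrt{\frac{1+\varphi d}{1-d}}\,a+9\eps.
\]
The last square root is less than $5/4$ when $d\le1/6$. It remains to prove that
\begin{equation}\label{eq:goal}
\|w\|\le\sqrt C\,a+11\eps,\qquad C=\tfrac{25}{8}d,\qquad\text{for }\tfrac16\le d\le\tfrac25.
\end{equation}

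\emph{The multipliers.} Let $\beta=4.5$ and $\lambda=1.7$. Let $\sigma,\eta,\kappa$ be the affine functions of $d$ determined by
\[
(\sigma,\eta,\kappa)=(2,\,1,\,1.75)\ \text{ at }d=\tfrac16,\qquad(\sigma,\eta,\kappa)=(3,\,1.52,\,2.37)\ \text{ at }d=\tfrac25.
\]
Put $z=h-t=\tx-x^{n-1}$. For $i\in S\cup\tS$ define
\begin{align*}
F_i={}&w_i^2+\sigma\big[dz_i^2-(z_i-g_i+\tg_i)^2\big]+\beta\big[dt_i^2-(t_i-\tg_i)^2\big]\\
&+2\eta(g_it_i-\tg_ih_i)+\kappa(\one_D-\one_M)_i\,g_i^2+\lambda(\one_J-\one_P)_i\,\tx_i^2.
\end{align*}
We have the identities
\[
z-g+\tg=Ez,\qquad t-\tg=Et-\Phi^*e',\qquad\langle g,t\rangle-\langle\tg,h\rangle=-\langle\Phi^*e',z\rangle,
\]
the last of which uses the symmetry of $\Phi^*\Phi$. Since $|S\cup\tS|\le3s$, Lemmas \ref{lem:rip} and \ref{lem:sets} give
\begin{equation}\label{eq:sum}
\sum_iF_i\ge\|w\|^2-\beta\eps(2\delta\|t\|+\eps)-2\eta\eps\|z\|.
\end{equation}

\emph{A coordinatewise bound.} We claim that
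\begin{equation}\label{eq:point}
F_i\le Cx_i^2\quad(i\in S\setminus A),\qquad F_i\le0\quad(\text{all other }i).
\end{equation}
The proof of this claim is algebraic and does not use the RIP, so we may keep all vectors and sets fixed and vary $d$. Then $C$ is affine in $d$, and $F_i$ is an affine function plus $d\,\sigma(d)z_i^2$. The latter term is convex because $\sigma$ is affine and increasing. It therefore suffices to check (\ref{eq:point}) at $d=1/6$ and $d=2/5$. We omit the subscript $i$.

\emph{Case 1: $i\in A$.} Here $g=\tg=0$, so (\ref{eq:prune}) gives $F\le(2.7-\beta(1-d))t^2\le0$.

In Cases 2--5, $i\in\tS\setminus A$. Then $\tg=0$, $z=\tx$ and $x=z+t$. The terms of $F$ with multipliers $\sigma,\beta,\eta$ add up to
\begin{equation}\label{eq:mid}
-(1-d)(\sigma z^2+\beta t^2)+2(\sigma z+\eta t)g-\sigma g^2\le\sigma dz^2+2\eta zt-Bt^2,
\end{equation}
where $B=\beta(1-d)-\eta^2/\sigma$.

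\emph{Case 2: $i\in D$.} Here $z=-t$, $w^2\le t^2$, and $i\notin J$ by disjointness. The left side of (\ref{eq:mid}) gives
\[
-F\ge\big[(\sigma+\beta)(1-d)-1\big]t^2+2(\sigma-\eta)tg+(\sigma-\kappa)g^2.
\]

\emph{Case 3: $i\notin S\cup D$.} Again $z=-t$ and $w^2\le t^2$, so
\[
F\le(1+\lambda+\sigma d-2\eta-B)t^2.
\]

\emph{Case 4: $i\in P$.} Here $w=x$, so
\[
Cx^2-F\ge(C-1+\lambda-\sigma d)z^2+2(C-1-\eta)zt+(C-1+B)t^2.
\]

\emph{Case 5: $i\in S\cap U$.} Here $w=t$, so
\[
Cx^2-F\ge(C-\sigma d)z^2+2(C-\eta)zt+(C-1+B)t^2.
\]

\emph{Case 6: $i\in M$.} Here $h=t=w=x$ and $z=0$. Completing a square gives
\[
F=(1+\beta d+\eta^2/\sigma)x^2-\sigma(\tg-g+\eta x/\sigma)^2-\beta(x-\tg)^2-\kappa g^2.
\]
The last three squared quantities have sum $(1+\eta/\sigma)x$. By the Cauchy--Schwarz inequality,
\[
F\le\left[1+\beta d+\frac{\eta^2}{\sigma}-\frac{(1+\eta/\sigma)^2}{1/\sigma+1/\beta+1/\kappa}\right]x^2.
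\]

The endpoint values are as follows, where $[p_1,p_2,p_3]$ denotes the form $p_1X^2+2p_2XY+p_3Y^2$.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
&$d=1/6$&$d=2/5$\\
\hline
$C$&$25/48=0.5208\ldots$&$1.25$\\
$B$&$3.25$&$1.9298\ldots$\\
Form in Case 2&$[53/12,\ 1,\ 1/4]$&$[3.5,\ 1.48,\ 0.63]$\\
Coefficient in Case 3&$-2.216\ldots$&$-1.069\ldots$\\
Form in Case 4&$[71/80,\ -71/48,\ 133/48]$&$[0.75,\ -1.27,\ 2.1798\ldots]$\\
Form in Case 5&$[3/16,\ -23/48,\ 133/48]$&$[0.05,\ -0.27,\ 2.1798\ldots]$\\
Coefficient in Case 6&$0.5107\ldots$&$1.2478\ldots$\\
\hline
\end{tabular}
\end{center}
Each of the six forms has $p_1>0$ and $p_1p_3>p_2^2$. The coefficient in Case 3 is negative, and the one in Case 6 is less than $C$. This proves (\ref{eq:point}).

\emph{Summation.} Combine (\ref{eq:sum}) and (\ref{eq:point}). Use $\|z\|\le\|h\|+\|t\|$, together with $\|h\|\le1.3a+3\eps$ and $\|t\|\le1.2a+6\eps$ from Lemma \ref{lem:basic}. We obtain
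\[
\|w\|^2\le Ca^2+\eps\big(8.74\|t\|+3.04\|h\|+4.5\eps\big)\le Ca^2+15a\eps+67\eps^2.
\]
Since $\sqrt C>0.72$, this implies (\ref{eq:goal}).
\end{IEEEproof}

For $\mu=1$, the next lemma reduces to the support comparison of Foucart \cite{foucart}.

\begin{lemma}[Step 6]\label{lem:six}
Let $w'=w-r=Ew-\Phi^*e'$. Then
\[
a_n\le\|w'_L\|+\nu\|w'_K\|+\sqrt2(\nu-1)\delta\|t_\tS\|.
\]
\end{lemma}
\begin{IEEEproof}
The vector $v=u+\mu r$ that is thresholded in step 6 can be written as
\begin{equation}\label{eq:v}
v=(x-w')_U+\mu(x-w')_{\overline U}+(\mu-1)r_U.
\end{equation}
Since $|L|=|K|$, we have $\|v_L\|\le\|v_K\|$. As $x_K=0$ and $L\cap K=\emptyset$, it follows that
\[
\min\{1,\mu\}\|(x-w')_L\|\le\max\{1,\mu\}\|w'_K\|+\sqrt2\,|\mu-1|\,\|r_U\|.
\]
Hence $a_n=\|x_L\|\le\|w'_L\|+\nu\|w'_K\|+\sqrt2(\nu-1)\|r_U\|$.

To bound $r_U$, let $p=\tx-u$. Then $r=\tg+p-Ep$, and both $\tg$ and $p$ vanish on $U$. Thus $\|r_U\|\le\delta\|p\|$. Since $u$ is a best $s$-term approximation of $\tx$, we have $\|p\|\le\|\tx_{\overline S}\|\le\|t_\tS\|$.
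\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Lemma \ref{lem:rip} on $S\cup U\cup S^n$ gives $\|w'_{L\cup K}\|\le\delta\|w\|+\eps$. By Lemma \ref{lem:six} and the Cauchy--Schwarz inequality,
\[
a_n\le\sqrt{1+\nu^2}\,(\delta\|w\|+\eps)+\sqrt2(\nu-1)\delta\|t_\tS\|.
\]
Insert Lemmas \ref{lem:basic} and \ref{lem:key}. The coefficient of $a$ is the $\rho$ of (\ref{eq:rho}). The coefficient of $\eps$ is at most $\sqrt2\,\nu(16\delta+1)<16\nu$.

If $\mu\le1$, we can also use $x-v=(1-\mu)w+\mu w'$. From $\|v_L\|\le\|v_K\|$ we get
\[
a_n\le\|(x-v)_L\|+\|(x-v)_K\|\le\sqrt2\big[(1-\mu+\mu\delta)\|w\|+\mu\eps\big],
\]
as in \cite[Lemma 6]{stp}. Lemma \ref{lem:key} then gives the pair (\ref{eq:rho2}), since $12\sqrt2<17$. This proves (\ref{eq:rec}).

If $\rho<1$, induction gives $a_n\le\rho^n\|x\|+\gamma\eps/(1-\rho)$. Lemma \ref{lem:rip} with $T=S^n$ now yields (\ref{eq:main}). \hfill$\blacksquare$

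\subsection{Proof of Theorem \ref{thm:iter}}\label{app:iter}

We have $x^n=x$ as soon as $a_n=0$. Any nonzero $a_n$ satisfies $\xi\le a_n\le\rho^n\|x\|$, which gives the first bound.

For the second bound, let $\xi_1\le\dots\le\xi_s$ be the magnitudes of $x$ on $S$. Put $T_j=\xi_1^2+\dots+\xi_j^2$ and $T_0=0$. If $a_n>0$, choose $j$ with $T_{j-1}<a_n^2\le T_j$. The sum defining $a_n^2$ must contain a term that is at least $\xi_j^2$, so $2a_n^2>T_j$. Every nonzero $a_n^2$ thus lies in one of the $s$ intervals $(T_j/2,T_j]$. By (\ref{eq:rec}), each interval contains at most $\lceil\ln2/(2\ln(1/\rho))\rceil$ terms of the sequence. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}

\emph{Upper bound.} In this part all implied constants are absolute, and vector remainders are measured in norm. If $b=0$, then $t=w=0$ and $a_n=0$. Otherwise scale $x$ so that $\hat x=x_{S\setminus A}$ has norm $a=1$. Lemma \ref{lem:rip} and the sum of (\ref{eq:prune}) over $\tS$ give
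\[
h=\hat x+O(\delta),\qquad\|t_\tS\|=O(\delta b),\qquad w=x_M+O(\delta b).
\]
Let $\chi=\langle x_M,E\hat x\rangle/(\delta b)\in[-1,1]$. Then $\|(E\hat x)_M\|\ge\delta|\chi|$, and so $\|(E\hat x)_D\|\le\delta\sqrt{1-\chi^2}$. Since $x_M=(Eh)_M+g_M$ and $\|g_M\|\le\|g_D\|=\|(Eh)_D\|$, taking the inner product with $x_M/b$ gives
\begin{equation}\label{eq:b}
b\le\delta\big(\chi+\sqrt{1-\chi^2}+O(\delta)\big).
\end{equation}
The vector $\psi=(Ex_M)_{S\cup S^n}/(\delta b)$ has norm at most $1$. By the symmetry of $E$, $\langle\psi,\hat x\rangle=\chi$. Thus $\psi=\chi\hat x+\psi'$ with $\|\psi'\|\le\sqrt{1-\chi^2}$. On $L\cup K$ we have $w'=\delta b(\psi+O(\delta))$. Also $\|\hat x_L\|\le a_n$ and $\hat x_K=0$. Lemma \ref{lem:six} therefore gives
\[
a_n\le\delta b\Big[a_n+\sqrt{1+\nu^2}\big(\sqrt{1-\chi^2}+O(\delta)\big)\Big].
\]
Since $\delta b\le\sqrt2\,\delta^2<1/2$, the term $\delta b\,a_n$ can be moved to the left. Now (\ref{eq:rate}) follows from (\ref{eq:b}) and
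\[
\max_{|\chi|\le1}\big(\chi+\sqrt{1-\chi^2}\big)\sqrt{1-\chi^2}=\frac{1+\sqrt2}{2}.
\]

\emph{Lower bound.} Fix $\mu\ge1$, and fix $\theta<1$ sufficiently close to $1$. We let $\delta\to0$. Put $c=\cos(3\pi/8)$, $c'=\sin(3\pi/8)$, and
\[
b_0=\theta(c+c')\delta,\qquad q=\frac{c'\delta b_0}{\sqrt{1+\mu^2}},\qquad\zeta=\theta(1+\mu^2)q.
\]
Let $\alpha=\mu^{3/2}$ if $\mu>1$, and $\alpha=2$ if $\mu=1$. Choose integers $k\to\infty$ with $c'\delta/\sqrt k\sim\alpha q$, and set $s=k+2$.

The coordinates are $1,2,3$ and two blocks $V,W$ of sizes $k,k+1$. Let $f_1,f_2,f_3,f_V,f_W$ be their normalized indicator vectors, and put $f=(f_2+\mu f_3)/\sqrt{1+\mu^2}$. Define
\[
Q=(cf_1+c'f)f_V^*+(c'f_1-cf)f_W^*,\qquad E=\delta(Q+Q^*),\qquad\Phi=(I-E)^{1/2}.
\]
Then $\|E\|=\delta$. Take $x=f_1+\zeta f_2+b_0f_V$.

Coordinate $1$ dominates in all selections of the first iteration. The other magnitudes in $\Phi^*y=x-Ex$, divided by $q$, tend to
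\[
\theta(1+\mu^2)-1\ \text{ at }2,\qquad\mu\ \text{ at }3,\qquad\alpha\,\frac{\theta(c+c')-c}{c'}<\alpha\ \text{ on }V,\qquad\alpha\ \text{ on }W.
\]
If $\mu>1$, then $\tS^1$ consists of $1$, $2$ and $k$ elements of $W$. If $\mu=1$, then $\tS^1=\{1\}\cup W$. In both cases $U=\tS^1$, $r_U=0$, and $w=b_0f_V+O(\delta^2)$ by Lemma \ref{lem:rip}. Hence $w'=\delta b_0(cf_1+c'f)+O(\delta^3)$. By (\ref{eq:v}), the magnitudes in step 6, divided by $q$, tend to
\[
\theta(1+\mu^2)-1<\mu^2\ \text{ at }2,\qquad\mu^2\ \text{ at }3,\qquad\mu\alpha\theta\,\frac{c+c'}{c'}>\mu^2\ \text{ on }V,\qquad0\ \text{ on }W.
\]
Therefore $S^1=\{1,3\}\cup V$, and
\[
a_1/a_0\sim\zeta=\theta^2c'(c+c')\sqrt{1+\mu^2}\,\delta^2.
\]
Since $c'(c+c')=(1+\sqrt2)/2$, letting $\theta\to1$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:limit}}\label{app:limit}

We keep the notation $d=\delta^2$; the names of index blocks are local to this subsection. For a matrix $\Phi_0$ and an $(s-1)$-sparse vector $x$, a \emph{reduced run from $T$}, where $|T|=s-1$, is a run of STP on $\Phi_0x$ with two changes. Steps 4 and 6 keep $s-1$ indices, and the first iteration begins at step 3 with $\tS^1=T$. Step 1 still selects $s$ indices.

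\begin{lemma}\label{lem:start}
Let $\|I-\Phi_0^*\Phi_0\|\le\delta<1$. Suppose that every reduced run from some fixed $T$ selects only nonzero entries in step 1 and never reaches $x$. Then $\delta^*(\mu)\le\delta$.
\end{lemma}
\begin{IEEEproof}
Add a coordinate $0$, and for small $\theta>0$ put
\[
\Phi=\begin{pmatrix}1&\theta\one_T^*\\0&\Phi_0\end{pmatrix},\qquad\bar x=\begin{pmatrix}\theta^{-2}\\x\end{pmatrix}.
\]
Then $\delta_{3s}\le\delta+O(\theta)$. The entries of $\Phi^*\Phi\bar x$ have order $\theta^{-2}$ at $0$ and order $\theta^{-1}$ on $T$, and are bounded elsewhere. So STP on $\Phi\bar x$ has $\tS^1=\{0\}\cup T$.

A least squares solution on a set containing $0$ fits the first row exactly. On the old coordinates it therefore agrees with the solution for $\Phi_0$, and so do its residual correlations. Its entry at $0$ has order $\theta^{-2}$, so steps 4 and 6 keep that coordinate. After pruning, the residual in the first row is $O(\theta)$, which changes the old entries in step 6 by $O(\theta^2)$. There are only finitely many index sets. Hence, for small $\theta$, every selection is also valid in a reduced run, and STP never reaches $\bar x$. Let $\theta\to0$.
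\end{IEEEproof}

\emph{Proof of (i).} Put $\mu'=\mu(1+\delta)$ and $\Lambda=\max\{1,\mu'\}$. For large $k$, let $\ell=\lceil k/\Lambda\rceil$ and $s=k+\ell+1$. Take blocks $X,Y,H,Z$ of sizes $\ell,k,\ell,2k+1$. Let $q$ be constant on each block, with respective values
\[
q_1=\frac{k+1}{\ell(1-1/k)},\qquad q_2=\sqrt{2+2\Lambda},\qquad\Lambda+\frac1k,\qquad1.
\]
Let $x$ equal $q_1+1-1/k$ on $X$, $q_2+1-2/k$ on $Y$, and $0$ elsewhere. With $R=(k-2)q_2$, choose $\Phi_0$ so that
\[
\Phi_0^*\Phi_0=(1+\delta)\left(I-\frac{qq^*}{R+\|q\|^2}\right).
\]
Its eigenvalues lie in $[1-\delta,1+\delta]$ if $2\delta R\ge(1-\delta)\|q\|^2$. As $k\to\infty$, we have $R/k\to q_2$ and $\|q\|^2/k\to2q_2^2$. Assumption (i) says that $\delta>(1-\delta)q_2$, so the eigenvalue condition holds for large $k$.

If a set $T$ satisfies $\langle q,(x-q)_{\overline T}\rangle=R$, direct multiplication gives
\[
\Phi_0^*\Phi_0\big(x-(x-q)_T\big)=(1+\delta)(x-q)_{\overline T}.
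\]
Thus $(x-q)_T$ is the least squares solution on $T$. This applies to $T=\overline Y$, and to every $T=H\cup Z'$ with $Z'\subset Z$ and $|Z'|=k$. Call a set of the second kind a \emph{trap}.

Suppose that $u=(x-q)_T$ for a trap $T=H\cup Z'$. The magnitudes in step 6 exceed $\Lambda$ on $H$, equal $1$ on $Z'$, equal $\mu'$ on the $k+1$ elements of $Z\setminus Z'$, and are less than $\mu'$ on $X\cup Y$. So $S^n$ is a trap. The next step 1 selects $X\cup(Z\setminus S^n)$, which gives $\tS^{n+1}=\overline Y$ and $\tx^{n+1}=(x-q)_{\overline Y}$. Pruning this vector keeps a trap again. A reduced run from a trap therefore never reaches $x$, and Lemma \ref{lem:start} applies.

\emph{Proof of (ii).} For positive integers $k,\ell$, let $s=\ell+2k+1$. Take blocks $X,Z$ of sizes $\ell,2k+1$, and for $j=1,2$ take blocks $Y_j,H_j$ of sizes $k,\ell+k$. Write $f_T=\one_T/\sqrt{|T|}$. Let $E_0$ act as
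\[
\delta\begin{pmatrix}0&1\\1&0\end{pmatrix}\ \text{ on }(f_X,f_Z),\qquad\delta\begin{pmatrix}\delta&\sqrt{1-d}\\\sqrt{1-d}&-\delta\end{pmatrix}\ \text{ on each pair }(f_{Y_j},f_{H_j}),
\]
and as zero on the orthogonal complement. Then $\|E_0\|=\delta$. Put $\Phi_0=(I-E_0)^{1/2}$ and $x=\one_{X\cup Y_1\cup Y_2}$. We have
\[
\Phi_0^*\Phi_0\one_X=\one_X-\alpha_1\one_Z,\qquad\Phi_0^*\Phi_0\one_{Y_j}=(1-d)\one_{Y_j}-\alpha_2\one_{H_j},
\]
where
\[
\alpha_1=\delta\sqrt{\frac{\ell}{2k+1}},\qquad\alpha_2=\delta\sqrt{\frac{(1-d)k}{\ell+k}}.
\]
Choose $k$ large and $\ell/k$ slightly larger than $2(1-d)^2/d$. By assumption (ii), we can arrange that
\[
1/\mu<\alpha_2<1-d<\alpha_1.
\]

Suppose that $\tS^n$ contains $X\cup Y_1$ and avoids $Y_2\cup H_2$. The columns in $Y_2\cup H_2$ are orthogonal to all other columns, so $\tx^n=u^n=\one_{X\cup Y_1}$. The magnitudes in step 6 are $1$ on $X\cup Y_1$, greater than $1$ on $Y_2\cup H_2$, and $0$ elsewhere. Thus $S^n=Y_2\cup H_2$ and $x^n=\one_{Y_2}$.

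The next step 1 sees magnitudes $1,\alpha_1,1-d,\alpha_2$ on $X,Z,Y_1,H_1$, respectively, and selects $X\cup Z$. Hence $\tS^{n+1}$ contains $X\cup Y_2$ and avoids $Y_1\cup H_1$. This is the previous situation with the subscripts exchanged, so the run alternates forever. Lemma \ref{lem:start}, with $T$ consisting of $X\cup Y_1$ and $k$ elements of $Z$, completes the proof. \hfill$\blacksquare$

The matrices constructed in this appendix are square. Underdetermined examples are obtained by taking a direct sum with a wide matrix of smaller RIC. The added coordinates have zero entries in steps 1 and 6 and are never selected.

\end{document}
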